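# Recommendation and Interchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Anwar, Dhillon and Schoenebeck proved that a locally greedy recommender maximizes the expected enrichment consumed by a user who faces temptation and random outside options. Their proof matches the leaves of two decision trees through a bijection with three cases. We give a one-paragraph proof that examines only the first two rounds. A greedy item that is passed over in round 1 is still greedy in round 2, and two distinct recommendations can be exchanged at no cost. The same exchange shows exactly when a recommendation that is not greedy can also be optimal.

## 1 Introduction

A platform that wants its users to consume enriching content must recommend content they will accept. Anwar, Dhillon and Schoenebeck [1] model this problem with a user who weighs enrichment against temptation and can always turn to an outside option. Each item can be consumed only once, so today's recommendation affects what can be offered tomorrow. Their main theorem says that a fully informed platform can ignore this effect: it is optimal to maximize expected enrichment one round at a time.

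We show that the theorem follows from two facts:

1. Recommending one item never removes another.
2. The order of two consecutive recommendations of distinct items affects neither their expected enrichment nor the distribution of what is left.

### 1.1 Greedy Optimality

The proof in [1], which is the only published proof of the theorem that we know, reduces recommended sets to single items and inducts on the horizon. We keep both steps. The work in [1] lies in the inductive step, which compares a strategy that deviates once with the greedy strategy over the entire horizon. On each path of the decision tree, the deviation is moved to its place in the greedy order. Paths that never reach this place are compared in pairs, and the whole correspondence is then checked to be a bijection.

Bandit theory offers another route. Myopic play is optimal when arms deteriorate with use (Gittins [4]), and Weber's proof of the index theorem [9] rests on the optimal interleaving of nonincreasing sequences. Heidari et al. [5] and Levine et al. [7] give finite-horizon versions in which an arm's reward, or its mean, is a fixed nonincreasing function of its number of pulls. Here an item disappears after a random number of recommendations, so this route takes several steps. One replaces realized enrichment by its conditional expectation, redraws the outside options item by item so that lifetimes do not depend on the strategy, conditions on the lifetimes, and proves the interleaving statement.

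### 1.2 Interchange

Exchanging adjacent decisions is a classical technique, used by Smith [8] in scheduling and by Feldman [3] for the two-armed bandit. Cowan et al. [2] use a longer exchange for halting bandits with nonincreasing rewards, moving the first pull of the best arm from a random round to the start. The closest argument in form is that of Hwang [6, Section 5.1], on scheduling Bernoulli jobs. One of its steps observes that the greedy job stays greedy after another job is run, and swaps the two. We claim no novelty for the technique.

**Our first contribution is to show that one exchange of rounds 1 and 2 is the whole inductive step for the theorem of [1].** After the exchange we apply the induction hypothesis a second time, so the deviation never has to be followed into later rounds. The proof needs no trees, case analysis, item lifetimes or results about bandits.

### 1.3 Uniqueness

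The theorem in [1] speaks of "the" optimal strategy, and its proof establishes that the locally greedy strategy is optimal. Other optimal strategies can exist. If there are two rounds and just two items, both always accepted and both better than the outside options, then either order is optimal.

**Our second contribution is an exact description of these exceptions.** They require an item that the user accepts with certainty. Without such an item, every optimal strategy is locally greedy.

## 2 Behavioral Model

We use the model of [1]. Users do not interact, so we fix one user and drop the user index. Each item or outside option $x$ has an **enrichment** $u(x)$, a **temptation** $v(x)$ and a **choice score**

$$C(x)=\lambda^C u(x)+(1-\lambda^C)v(x).$$

There are finitely many items. Each round $t=1,\dots,T$ has two stages:

1. **Recommendation stage:** The platform recommends a set $S(t)$ of available items without seeing the current outside option $o(t)$.
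2. **Consumption stage:** The user consumes the option $i^*(t)\in S(t)\cup\{o(t)\}$ with the highest choice score. If this option is an item, it is unavailable from then on.

An item wins a tie with the outside option, and ties between items follow a fixed order. The platform knows $u$, $v$, $\lambda^C$ and the distribution of the outside options, so the ratings in [1] give it no further information. Its strategy may be randomized and may depend on anything that happened in earlier rounds.

**Outside options.** The options $o(1),\dots,o(T)$ are independent and identically distributed. This is implicit in [1], whose proof uses it to permute the edges of a path without changing the path's probability. In [1] the distribution has finite support. We need only $\mathbb E|u(o(1))|<\infty$.

**Empty recommendations.** We treat the empty set as a dummy item that the user never accepts. It may be counted as always available or, if the platform must recommend something whenever it can, as available only when no real item is left. Our proofs hold under either convention.

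## 3 Recommender Design

The platform's objective is the expected consumed enrichment

$$\mathbb E\left[\sum_{t=1}^T u(i^*(t))\right],$$

which we call the *value* of its strategy. Following [1], let

$$u(i\mid o)=\begin{cases}u(i)&\text{if } C(i)\ge C(o),\\ u(o)&\text{otherwise,}\end{cases}$$

where the dummy item has choice score $-\infty$. Recommending $i$ alone yields expected enrichment

$$e(i)=\mathbb E\big[u(i\mid o(t))\big]$$

in that round, whatever the round and the history. An available item is **greedy** if it maximizes $e$ among the available items. A strategy is **locally greedy** if it recommends a single greedy item in every round.

**Theorem 1** (Anwar, Dhillon and Schoenebeck [1]). *For every horizon $T$ and every initial set of items, every locally greedy strategy has maximum value among all strategies.*

*Proof.* A recommended set has the same effect as its top item in the user's ranking, so we need only consider single items. We induct on $T$. The case $T=1$ is the definition of a greedy item.

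Let $T\ge2$. Whatever happens in round 1, the remaining rounds form an instance with horizon $T-1$, so every locally greedy continuation is optimal. Let $W(i)$ be the value of recommending $i$ first and then continuing in this way. It suffices to show that $W(i)\le W(g)$ whenever $g$ is greedy and $i\ne g$ is available.

For distinct available items $a,b$, let $W(a,b)$ be the value of recommending $a$, then $b$, and from then on the greedy item of smallest index. This is feasible because recommending $a$ cannot remove $b$. We have

$$W(i)\overset{\text{(a)}}{=}W(i,g)\overset{\text{(b)}}{=}W(g,i)\overset{\text{(c)}}{\le}W(g).\tag{1}$$

**(a)** Whether or not $i$ is consumed, $g$ is still greedy in round 2.

**(b)** Exchange $o(1)$ and $o(2)$ along with the two recommendations. This preserves the distribution of the sequence of outside options. Each of $i$ and $g$ meets the same outside option as before, so the same two options are consumed and all later rounds are unchanged.

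**(c)** After $g$, a locally greedy continuation is optimal, so it is at least as good as one that begins with $i$. ∎

**Remark.** Neither half of the assumption on outside options can be dropped. In both of the following examples, $T=2$ and all outside options have enrichment $0$.

- *Changing distribution.* One item has enrichment $2$ and is always accepted. Another has enrichment $1$ and is accepted only in round 1. The greedy order earns $2$ and the reverse order earns $3$.
- *Dependence.* One hidden fair coin fixes the outside option for both rounds. Two items of enrichment $3$ are always accepted, and two of enrichment $5$ are accepted only on heads. The greedy strategy earns $6$. Opening with an item of enrichment $5$ and adapting to the result earns $(10+3)/2=6.5$.

## 4 Optimal Strategies

The proof of Theorem 1 is complete, and this section concerns its converse. With $T$ rounds remaining, call an available item an *optimal recommendation* if some optimal strategy for those rounds begins with it. Call an item $b$ **irresistible** if $C(b)\ge C(o(t))$ with probability one.

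**Theorem 2.** *Suppose that $T$ rounds remain. Let $i$ be an available item, and let $B$ be the set of available items $b$ with $e(b)>e(i)$. Then $i$ is an optimal recommendation if and only if*

$$|B|<T\quad\text{and every item of }B\text{ is irresistible.}\tag{2}$$

*In particular, if no item is irresistible, every optimal strategy is almost surely locally greedy, once each recommended set is identified with its top item.*

*Proof sketch.* By the equalities in (1), recommending $i$ now has the same value as recommending it after one greedy round. We can keep postponing $i$ until either $B$ is exhausted or the last round arrives. Nothing is lost exactly when $B$ is certain to be exhausted before the last round. Appendix A gives the full proof.

**Remark.** The estimation framework of [1] takes the choice score of the outside option to be normally distributed. No item is then irresistible, so the optimal strategies are exactly the locally greedy ones.

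## 5 Conclusion and Future Work

The optimality of locally greedy recommendation comes down to the chain (1). The argument does not use the formula for the choice score, the signs of the enrichments, or any relation between enrichment and temptation. It does use the reduction of a set to one item and the assumption on outside options. Noisy choice among several recommended items breaks the first, and outside options that drift or persist break the second. It would be useful to know how much enrichment a greedy recommender can lose in those settings.

## References

[1] Md Sanzeed Anwar, Paramveer S. Dhillon, and Grant Schoenebeck. 2025. Recommendation and Temptation. In *Proceedings of the Nineteenth ACM Conference on Recommender Systems (RecSys '25)*. arXiv:2412.10595.

[2] Wesley Cowan, Michael N. Katehakis, and Sheldon M. Ross. 2023. Optimal Activation of Halting Multi-Armed Bandit Models. arXiv:2304.10302.

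[3] Dorian Feldman. 1962. Contributions to the "Two-Armed Bandit" Problem. *Annals of Mathematical Statistics* 33, 847–856.

[4] John C. Gittins. 1979. Bandit Processes and Dynamic Allocation Indices. *Journal of the Royal Statistical Society, Series B* 41, 148–177.

[5] Hoda Heidari, Michael Kearns, and Aaron Roth. 2016. Tight Policy Regret Bounds for Improving and Decaying Bandits. In *Proceedings of IJCAI 2016*.

[6] Junho Hwang. 2026. A QPTAS for Stochastic Scheduling of Bernoulli Jobs. arXiv:2610.11481.

[7] Nir Levine, Koby Crammer, and Shie Mannor. 2017. Rotting Bandits. In *Advances in Neural Information Processing Systems 30*. arXiv:1702.07274.

[8] Wayne E. Smith. 1956. Various Optimizers for Single-Stage Production. *Naval Research Logistics Quarterly* 3, 59–66.

[9] Richard Weber. 1992. On the Gittins Index for Multiarmed Bandits. *Annals of Applied Probability* 2, 1024–1033.

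## A Proof of Theorem 2

Let $A$ be the available set. Let $\Delta_T(A)\ge0$ be the optimal value minus the best value attainable by recommending $i$ first. We show by induction on $T$ that $\Delta_T(A)=0$ if and only if (2) holds.

If $B$ is empty, then (2) holds, and $\Delta_T(A)=0$ by Theorem 1. Suppose that $B$ is nonempty, and let $g\in B$ be greedy. If $T=1$, then (2) fails and $\Delta_1(A)=e(g)-e(i)>0$.

Let $T\ge2$, and let $A'$ be the random set available after $g$ is recommended. Theorem 1 and (1) give

$$\Delta_T(A)=W(g)-W(i)=W(g)-W(g,i)=\mathbb E\big[\Delta_{T-1}(A')\big].$$

The last equality holds because both strategies open with $g$, after which one continues optimally and the other recommends $i$ and then continues optimally.

- **Case 1: $g$ is irresistible.** Then $A'=A\setminus\{g\}$ almost surely. Condition (2) for $(A,T)$ is equivalent to (2) for $(A',T-1)$, so the induction hypothesis gives the claim.
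- **Case 2: $g$ is not irresistible.** Then (2) fails for both $(A,T)$ and $(A,T-1)$, so $\Delta_{T-1}(A)>0$ by the induction hypothesis. Since $A'=A$ with positive probability, $\Delta_T(A)>0$.

Finally, suppose that no item is irresistible. Then (2) says that $B$ is empty, that is, that $i$ is greedy. If a strategy recommends an item that is not greedy in some round with positive probability, then switching to a locally greedy strategy from that round on strictly increases its value. Hence that strategy is not optimal. ∎
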